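# Sharp rates for high dimensional single index models with deterministic predictors

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* 62J02, 62G08, 62C20

*Keywords:* Single index model, Sparsity, Fixed design, Minimax rate, Identifiability

## Abstract

This paper studies how accurately a sparse index can be estimated when the predictors are deterministic and the link function is unknown and need not be monotone. The existing bound, due to Radchenko (2015), contains the nonparametric error of the link and is never smaller than $n^{-2/5}$. We first show that Radchenko's estimator attains the sparse linear regression rate $\sqrt{s\log(ep/s)/n}$ for a suitable number of knots. We then find the minimax rate over all deterministic designs in the high-dimensional regime, with subgaussian and possibly dependent errors. The rate contains an additional term, governed by the smoothness of the link and the strength with which the index is identified. For a well identified index this term is negligible as soon as the link has a Hölder continuous derivative. For Lipschitz links it is not, and root-$n$ estimation can be impossible even with two predictors and independent Gaussian errors.

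## 1. Introduction

Regression problems with more predictors than observations require structural assumptions. One way to allow for nonlinearity while keeping interpretable coefficients is the single index model,

$$Y_i=f^*(X_i^T\alpha^*)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The link $f^*$ is unknown, and $\alpha^*\in\mathbb R^p$ has $s\ge1$ nonzero entries. Throughout the paper we write

$$k=s\log(ep/s).$$

In sparse linear regression the minimax rate for the coefficients is $\sqrt{k/n}$ [14]. Our question is what an unknown link adds to this rate.

Most of the available answers concern random predictors. For fixed $p$, root-$n$ estimators of the index are classical [7,10]. In high dimensions, parametric rates are known for Gaussian or elliptically symmetric predictors [12,5]. Cui et al. [3] obtain the rate $\sqrt{s/n}$ without symmetry. They require a minimum signal condition, $s=o(n^{1/2})$, and smoothness of the conditional means of the predictors given the index. Alquier and Biau [1] prove oracle inequalities for the prediction error.

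Less is known for deterministic predictors. Radchenko [13] introduced HD-SIM, an $L_1$ constrained least-squares estimator that uses $d$ spline basis functions. The main result there, Theorem 2, bounds the errors of both the index and the link by a multiple of

$$\log n\,\sqrt{\frac{s\log p}{n}}+\sqrt{\frac{d\log n}{n}}+d^{-2}. \tag{2}$$

No choice of $d$ makes the order of (2) smaller than $(\log n/n)^{2/5}$. Dai et al. [4] later gave a fast algorithm for monotone Lipschitz links, with index error $s^{1/2}n^{-1/3}\log(np)$ plus an identifiability term. To our knowledge, these are the strongest published bounds for the index under general deterministic high-dimensional designs.

The present paper makes three contributions.

1. For HD-SIM itself, the index error is shown to be $O_p(\sqrt{k/n}+d^{-2})$ when $d=O(n^{1/4})$. Thus the middle term of (2) and the factor $\log n$ disappear, and the rate $\sqrt{k/n}$ is attainable.

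2. A second estimator is shown to satisfy a finite sample inequality for every design. It needs no oracle $L_1$ norm, no marginal screening assumption and no growth condition on $s$ or $p$. Suppose the link has Hölder smoothness $\gamma\ge1$, and an index error of size $\rho$ forces a lack of fit of at least $\kappa\rho-\eta$. When $p/s$ is at least a power of $n$, the estimator attains the rate
$$R=\frac1\kappa\left(\eta+\sqrt{\frac{k+\min\{\kappa^{-1/(\gamma-1)},\,n^{1/(2\gamma+1)}\}}{n}}\right). \tag{3}$$
Powers with exponent $-1/(\gamma-1)$ are read as $+\infty$ when $\gamma=1$.

3. Every term in (3) is shown to be necessary. For fixed $\kappa$ and negligible $\eta$, the minimax rate is therefore $\sqrt{k/n}$ for every $\gamma>1$, and it jumps to $\sqrt{k/n}+n^{-1/3}$ at $\gamma=1$.

Section 2 defines the two estimators, and Section 3 states the results. Random predictors are treated in Section 4, and Section 5 lists what remains open. Assumptions and proofs are collected in the appendices.

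## 2. Methodology

Let $X$ be the $n\times p$ matrix of predictors. Functions act on vectors entrywise, and $\mu=f^*(X\alpha^*)$. We write $\|\cdot\|$ for the Euclidean norm, $(u,v)_n=u^Tv/n$ and $\|u\|_n^2=(u,u)_n$. The empirical distribution of the values $X_i^T\alpha^*$ is $Q_n$, and $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$.

### 2.1. The HD-SIM estimator

Let $\widehat m$ label the predictor with the best marginal spline fit to $Y$. HD-SIM [13] minimizes $\|Y-f(X\alpha)\|_n$ subject to $\alpha_{\widehat m}=1$ and $\|\alpha\|_1=t$. The function $f$ is a cubic spline with equally spaced knots on an interval $J(\alpha)$, and its $d$ B-spline coefficients are bounded by $M$.

We keep the conventions used in [13] for the analysis of this estimator. The true vector is scaled so that $\|\alpha^*\|_1=1$, the tuning parameter is $t=1/|\alpha^*_{\widehat m}|$, and $\widehat\alpha$ is the minimizer multiplied by $\alpha^*_{\widehat m}$. The link estimate $\widehat f$ is the spline with the fitted coefficients and the knots of $J=J(\alpha^*)$.

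### 2.2. An estimator based on tests

Fix $\gamma\ge1$, and let $q$ be the largest integer smaller than $\gamma$. Let $\mathcal F$ consist of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,q$ are bounded by one in absolute value, and which satisfy $|f^{(q)}(t)-f^{(q)}(t')|\le|t-t'|^{\gamma-q}$. Other radii are handled by rescaling $Y$.

Let $\Theta$ be any known set of vectors with $\|X\alpha\|_\infty\le1$. It encodes the normalization of the index. For example, it may be the unit $L_1$ sphere when $|X_{ij}|\le1$. Define

$$\rho(\alpha,\alpha')=\min_\pm\|X(\alpha\pm\alpha')\|_n,\qquad \Lambda(\alpha)=\inf_{f\in3\mathcal F}\|f(X\alpha)-\mu\|_n .$$

The pseudometric $\rho$ measures the index error up to sign. The quantity $\Lambda(\alpha)$ is the lack of fit that remains at $\alpha$ after the link has been adjusted.

Let $\sigma\le\sqrt n$ bound the noise level. For $\theta\in(0,1]$, $x\ge0$ and $\ell=1,\dots,p$, put

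$$H(\theta)=\min\{\theta^{-1/(\gamma-1)},(n/\sigma^2)^{1/(2\gamma+1)}\},\qquad \tau=(\sigma^2/n)^{\gamma/(2\gamma+1)},$$

$$E_\ell=\ell\log\frac{ep}{\ell\theta}+H(\theta)+x,\qquad r_\ell=\sigma\sqrt{AE_\ell/n}.$$

Here $A\ge1$ is a sufficiently large constant depending only on $\gamma$. Note that $E_\ell$ increases with $\ell$, and $E_\ell\ge\ell$.

We cover $\mathcal F$ by finitely many *cells*. If the first term attains the minimum in $H(\theta)$, the cells have the form $\{f\in\mathcal F:\|f'-g_j\|_\infty\le\theta/2\}$. Otherwise they have the form $\{f\in\mathcal F:\|f-g_j\|_\infty\le\tau/2\}$, and in that case $\tau\le r_1$. A univariate Hölder ball of order $a>0$ has uniform metric entropy $O(u^{-1/a})$ at scale $u$ [20, Theorem 2.7.1]. Hence $\exp(CH(\theta))$ cells suffice in either case. Empty cells are discarded, and the others are convex and compact.

**Algorithm 1.**

A. For each $T\subset\{1,\dots,p\}$ of size $\ell$, choose a maximal subset of $\{\alpha\in\Theta:\operatorname{supp}\alpha\subset T\}$ whose images $X\alpha$ are more than $\sigma\sqrt{\ell/n}$ apart in $\|\cdot\|_n$. Let $\Theta_\ell$ be the union of these finite sets.

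B. A *candidate* $a$ consists of a level $\ell_a$, a vector $\alpha_a\in\Theta_{\ell_a}$ and a cell $\mathcal F_a$. It defines the compact convex set $K_a=\{f(X\alpha_a):f\in\mathcal F_a\}$.

C. For each pair of candidates, fix closest points $u_a\in K_a$ and $u_b\in K_b$, and set $D_{ab}=\|u_a-u_b\|_n$. The pair is compared only if
$$D_{ab}>4r_{\max(\ell_a,\ell_b)}+\theta\rho(\alpha_a,\alpha_b). \tag{4}$$
In that case $a$ loses if $\|Y-u_b\|_n\le\|Y-u_a\|_n$, and symmetrically for $b$.

D. Among the candidates that never lose, take one of the lowest level, and let $\widetilde\alpha$ be its vector. If there is no such candidate, take any element of $\Theta$.

E. Let $\widetilde f$ minimize $\|Y-f(X\widetilde\alpha)\|_n$ over a smallest uniform $\tau$-net $\mathcal G\subset\mathcal F$.

Estimation by pairwise tests on a net goes back to Le Cam and Birgé; see [2]. Tests between convex sets, and their use on unions of such sets, are developed in [6,9]. Step D follows Lepski's principle [11].

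The ingredient specific to our problem is the choice of cells. A test between two convex sets uses a single linear functional of the noise, so the size of the sets costs nothing. However, one cannot use all of $\mathcal F$ as a cell, because constant links fit every index equally well. Links whose derivatives are within $\theta$ of $(f^*)'$ identify the index nearly as well as $f^*$ does. It is therefore enough to resolve the derivative to an accuracy set by the strength of identification, and this accuracy need not improve with $n$.

## 3. Theoretical investigation

The assumptions are stated in Appendix A. Condition E says that the error vector is subgaussian. Conditions S1–S6 are those used to prove Theorem 2 of [13], with a small amount of slack in the coefficient bound $M$. The first result sharpens that theorem for the same estimator.

**Theorem 1.** *Suppose that E and S1–S6 hold, $d\to\infty$ and $kd^3\log^2n=o(n)$. Then*

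$$\|\widehat\alpha-\alpha^*\|=O_p\left(\Big(1+\frac{d^2}{\sqrt n}\Big)\sqrt{\frac kn}+d^{-2}\right),\qquad \|\widehat f-f^*\|_{L_2(Q_n)}=O_p\left(\sqrt{\frac{k+d}{n}}+d^{-2}\right).$$

The two bounds are optimized by different numbers of knots, as is familiar from undersmoothing in partially linear models.

**Corollary 1.** *Suppose that $k=o(n/\log^8n)$, and that E and S1–S6 hold for the indicated $d$.*

1. *If $d\asymp(n/k)^{1/4}$, then $\|\widehat\alpha-\alpha^*\|=O_p(\sqrt{k/n})$.*
2. *If $d\asymp\min\{n^{1/5},(n/k)^{1/4}\}$, then $\|\widehat f-f^*\|_{L_2(Q_n)}=O_p(n^{-2/5}+\sqrt{k/n})$.*

Theorem 1 inherits several restrictions from [13]. The tuning parameter depends on $\alpha^*$, the best marginal predictor must be active, and the index values must be evenly spread. The next result has none of these restrictions. Its first two parts do not even require identifiability. The third part uses condition T2, which states that

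$$\Lambda(\alpha)\ge\kappa\,\rho(\alpha,\alpha^*)-\eta\quad\text{for all $s$-sparse }\alpha\in\Theta. \tag{5}$$

**Theorem 2.** *Under E and T1, for every design $X$, the following statements hold together with probability at least $1-e^{-k-x}$.*

1. *The vector $\widetilde\alpha$ has at most $s$ nonzero entries, and $\Lambda(\widetilde\alpha)\le9r_s+2\theta\rho(\widetilde\alpha,\alpha^*)$.*
2. *For a constant $C$ depending only on $\gamma$,*
$$\|\widetilde f(X\widetilde\alpha)-\mu\|_n+\min_\pm\|\widetilde f(\pm\,\cdot)-f^*\|_{L_2(Q_n)}\le C\{\tau+r_s+\rho(\widetilde\alpha,\alpha^*)\}.$$
3. *If T2 holds and $\theta\le\kappa/4$, then $\rho(\widetilde\alpha,\alpha^*)\le(18r_s+2\eta)/\kappa$.*

The estimator does not use $s$ or $\eta$. To state a bound for the coefficients, write $\|\alpha-\alpha^*\|_\pm=\min_\pm\|\alpha\pm\alpha^*\|$.

**Corollary 2.** *Assume E, T1 and $\gamma>1$. Suppose that $\|X\Delta\|_n\le\phi\|\Delta\|$ for all $2s$-sparse $\Delta$, and that $\Lambda(\alpha)\ge\kappa_1\|\alpha-\alpha^*\|_\pm-\eta$ for all $s$-sparse $\alpha\in\Theta$. If $\theta\le\kappa_1/(4\phi)$, then with probability at least $1-e^{-k-x}$,*

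$$\|\widetilde\alpha-\alpha^*\|_\pm\le C\left(\sigma\sqrt{\frac{k+x}{n}}+\eta\right),$$

*where $C$ depends only on $\gamma$, $\theta$ and $\kappa_1$. If all nonzero $|\alpha_j^*|$ exceed this bound, then on the same event $\widetilde\alpha$ has exactly the support of $\alpha^*$.*

We now turn to lower bounds and take $\sigma=1$. Given $(X,\Theta)$, let $\mathcal P$ be the collection of all triples of an index, a link and an error distribution that satisfy E, T1 and T2.

**Theorem 3.** *For each $\gamma\ge1$ there are positive constants $c$, $C$ and $\kappa_0$ with the following property. Suppose that $n\ge3$, $2\le s\le p$, $\kappa\le\kappa_0$ and $\eta\ge Ck/n$, and that $R$ in (3) is at most $(\log n)^{-1/2}$. Then there exist $\Theta$ and a design with $|X_{ij}|\le1$ such that every estimator $\bar\alpha$ satisfies*

$$\sup_{\mathcal P}\;P\{\rho(\bar\alpha,\alpha^*)\ge cR\}\ge c .$$

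*If the errors are required to be independent $N(0,1)$, the conclusion holds after the minimum in (3) is replaced by $\min\{\kappa^{-1/(\gamma-1)},n^{2/(4\gamma+1)}\}^{1/2}$.*

The requirement $\eta\ge Ck/n$ allows $\eta$ to be much smaller than $\sqrt{k/n}$.

For $\theta=\kappa/4$ and fixed $x$, the bound in Theorem 2 has order (3), except that $s\log(1/\kappa)$ is added to $k$. Since $R\le1$ implies $\kappa\ge n^{-1/2}$, we have both $\log(1/\kappa)\le\log n$ and $\log(1/\kappa)=O(H(\kappa))$. This gives the following conclusion.

**Corollary 3.** *In the range of Theorem 3, suppose that $p/s\ge n^a$ for a fixed $a>0$, or that $s$ is bounded, or that $\kappa$ is fixed. Then the minimax rate for the index, in the worst case over $(X,\Theta)$, is $R$ up to constant factors.*

For the smoothness $\gamma=2$ considered in [13], the minimum in (3) equals $\min\{1/\kappa,n^{1/5}\}$. The unknown link therefore contributes to the stochastic part of the rate only when both $1/\kappa$ and $n^{1/5}$ exceed $k$.

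For $\gamma=1$ the link contributes even when $\kappa$ is fixed. With $p=2$ and $\eta\asymp1/n$, the minimax rate is $n^{-1/3}$. Under independent Gaussian errors it is still no faster than $n^{-2/5}$. Thus the condition $\gamma>1$ in Corollary 2 cannot be dropped.

## 4. Extension to random predictors

The hypotheses of Corollary 2 follow from their population version. No symmetry, density or smoothness of conditional distributions is needed.

**Proposition 1.** *Let $X_1,\dots,X_n$ be independent and identically distributed, with $\|X_1^T\Delta\|_{\psi_2}\le L\|\Delta\|$ for all $\Delta$. Let $\Theta$ be nonrandom, with $|v^T\alpha|\le1$ for all $\alpha\in\Theta$ and all $v$ in the support of $X_1$. Assume T1, and suppose that for some $\kappa_2\in(0,1]$,*

$$E\operatorname{Var}\{f^*(X_1^T\alpha^*)\mid X_1^T\alpha\}\ge\kappa_2^2\|\alpha-\alpha^*\|_\pm^2\quad\text{for all $s$-sparse }\alpha\in\Theta.$$

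*If $n\ge\max(2,k+x)$, then with probability at least $1-2e^{-k-x}$ the two design conditions of Corollary 2 hold with $\phi=C$, $\kappa_1=\kappa_2/7$ and $\eta=C\sqrt{(k+x)/n}$. The constant $C$ depends only on $L$ and $\kappa_2$.*

If E holds conditionally on the predictors with $\sigma$ fixed, the index can thus be estimated at rate $\sqrt{k/n}$ for every $\gamma>1$ and throughout the range $k\le n$.

## 5. Conclusions

The nonparametric term in (2) is not an intrinsic cost of estimating a well identified index with a smooth link, and HD-SIM itself avoids it. The intrinsic cost is described by (3). It is determined by the entropy of the derivatives of the link at scale $\kappa$, capped by the usual nonparametric dimension.

Some questions remain open. Outside the cases of Corollary 3, our bounds differ by the term $s\log(1/\kappa)$. For independent Gaussian errors they match when $\gamma>1$ and $\kappa$ is fixed, but the exact size of the link term is established only over the larger error class E. Finally, the results are statistical. Theorem 1 concerns a global minimizer, as in [13]. Algorithm 1 searches over supports and takes $\sigma$ and $\mathcal F$ as known. We make no claim of computational efficiency for either estimator.

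## Appendix A. Theoretical assumptions

The errors are assumed to satisfy the following condition.

**E.** $E\exp(v^T\varepsilon)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^n$.

It holds for independent, centered, uniformly subgaussian errors, and it also permits dependence.

For Theorem 1, let $\mathcal A^*$ be the support of $\alpha^*$, and put

$$\mathcal S=\{\alpha:\|\alpha\|_1\le1,\ \alpha_m=\alpha_m^*\text{ for some }m\in\mathcal A^*\}.$$

Let $B_\alpha$ be the matrix of B-splines on $J(\alpha)$ evaluated at $X\alpha$. Splines are extended as constants outside their interval. Let $\beta^*$ minimize $\|B_{\alpha^*}\beta-\mu\|_n$. The positive constants $\sigma,M,c,C$ do not depend on $n$.

**S1.** $|X_{ij}|\le C$, and $f^*$ is a fixed twice continuously differentiable function.

**S2.** Every interval of length $1/d$ has $Q_n$-measure at most $C/d$.

**S3.** The interval $J$ contains all $X_i^T\alpha^*$. For $\alpha\in\mathcal S$, the length of $J(\alpha)$ lies in $[c,C]$, and its endpoints are within $C\|\alpha-\alpha^*\|_1$ of those of $J$.

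**S4.** $\|\beta^*\|_\infty\le M-c$.

**S5.** $P(\widehat m\in\mathcal A^*)\to1$.

**S6.** For all $\alpha\in\mathcal S$ and $\|\beta\|_\infty\le M$,
$$\|B_\alpha\beta-B_{\alpha^*}\beta^*\|_n\ge c\,(\|\alpha-\alpha^*\|+d^{-1/2}\|\beta-\beta^*\|).$$

Conditions S1, S2 and S5 follow from A1–A3 and A7 of [13], and S3 describes the knot placement used there. Condition S4 is A5 of [13] with slack in the inequality.

Condition S6 is the form in which assumptions A6 and B of [13] enter the proof of (2); see the beginning of the proof of Lemma 2 there. It appears there only for small values of the left side, which is equivalent because the right side is bounded. We assume this inequality directly, and do not claim that it follows from a condition on second derivatives alone when $s$ grows.

Theorems 2 and 3 use the following conditions instead.

**T1.** $f^*\in\mathcal F$, and $\alpha^*\in\Theta$ has $s$ nonzero entries.

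**T2.** Inequality (5) holds with $\kappa\in(0,1]$ and $\eta\ge0$.

Theorem 2 remains valid, with the same proof, if $\alpha^*$ has at most $s$ nonzero entries, and $\mathcal P$ is understood in this sense. Condition T2 is the analogue for smooth links of condition (8) in [4]. It is imposed only at the true parameter. The slack $\eta$ is needed because, on a finite design, a very small change of the index can typically be absorbed by the link.

## Appendix B. Proof of Theorem 1

We first bound the joint error by peeling, as in [13,19]. We then project out the spline space, a device from partially linear models [17].

We work on the event $\widehat m\in\mathcal A^*$, on which $\widehat\alpha\in\mathcal S$ and $\alpha^*$ is feasible. Put $z=X\alpha^*$, and let $\Pi$ be the orthogonal projection onto the column space of $B_{\alpha^*}$. Let $g^*$ be the spline on $J$ with coefficients $\beta^*$. Then $\Pi\mu=g^*(z)$, and we set $b=\mu-g^*(z)$. For a spline $h$ on $J$ with coefficient vector $\beta$, write $|h|=d^{-1/2}\|\beta\|$.

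For $\alpha\in\mathcal S$, the vector $\Delta=\alpha-\alpha^*$ satisfies $\|\Delta\|_1\le2\sqrt s\|\Delta\|$, because $\|\alpha\|_1\le\|\alpha^*\|_1$. Let $t\mapsto c_1+c_2t$ be the increasing affine map from $J(\alpha)$ onto $J$. By S3, $|c_1|+|c_2-1|\lesssim\|\Delta\|_1$. Define

$$v(\alpha)=c_1\mathbf 1+(c_2-1)z+c_2X\Delta,\qquad\text{so that}\quad\|v(\alpha)\|_\infty\lesssim\sqrt s\|\Delta\|. \tag{6}$$

If $h$ has coefficients $\beta-\beta^*$, then $B_\alpha\beta=(g^*+h)(z+v(\alpha))$. Set

$$Z(\alpha,h)=(g^*+h)(z+v(\alpha))-(g^*+h)(z).$$

The following lemma is proved in Appendix E.

**Lemma 1.** (i) *We have $\|b\|_n\lesssim d^{-2}$. For every spline $h$ on $J$ and every $v\in\mathbb R^n$,*
$$\|h(z)\|_n\asymp|h|,\qquad\|h(z+v)-h(z)\|_n\lesssim d\,|h|\,\|v\|_\infty.$$

(ii) *If $\xi$ is either $\varepsilon$ or $(I-\Pi)\varepsilon$, then for all $\delta,\delta'>0$,*
$$E\sup_{\alpha\in\mathcal S,\ \|\Delta\|\le\delta,\ |h|\le\delta'}|(\xi,Z(\alpha,h))_n|\lesssim\delta\,(1+d^{3/2}\delta')\sqrt{k/n}.$$

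Let $\widehat u$ be the vector of fitted values. Put $\widehat h=\widehat f-g^*$, $\widehat\Delta=\widehat\alpha-\alpha^*$, $\widehat Z=Z(\widehat\alpha,\widehat h)$ and $D=\|\widehat u-g^*(z)\|_n$. Then $\widehat u-g^*(z)=\widehat h(z)+\widehat Z$, and S6 gives $\|\widehat\Delta\|+|\widehat h|\lesssim D$.

*Step 1: the joint error.* Let $\delta_0=\sqrt{(k+d)/n}+d^{-2}$. Comparing the sum of squares at $\widehat u$ with its value at $g^*(z)$ gives

$$D^2\le2(b+\varepsilon,\widehat u-g^*(z))_n\le C(\|b\|_n+\|\Pi\varepsilon\|_n)D+2|(\varepsilon,\widehat Z)_n|.$$

Fix a large $K$. Since $E\|\Pi\varepsilon\|_n^2\le\sigma^2d/n$, we have $\|\Pi\varepsilon\|_n\le\sqrt K\delta_0$ outside an event of probability $O(1/K)$. Off that event, if $\delta\ge K\delta_0$ and $\delta/2<D\le\delta$, then $|(\varepsilon,\widehat Z)_n|\ge\delta^2/16$. By Lemma 1(ii) and Markov's inequality, this has probability at most

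$$C\delta^{-1}\sqrt{k/n}+C\sqrt{kd^3/n}.$$

Sum over $\delta=2^jK\delta_0$, $j\ge1$. Only $O(\log n)$ values are needed, because $D\le2M$. The growth condition gives $P(D>K\delta_0)\le C/K+o(1)$.

Thus $D=O_p(\delta_0)$, which proves the bound for the link. It also proves the bound for the index when $k\ge d$. By passing to subsequences, we may assume from now on that $k<d$. Since $s\le k$, we then have

$$\sqrt d\,\delta_0\to0,\qquad d\sqrt s\,\delta_0\to0,\qquad d^{3/2}\delta_0\lesssim1+d^2/\sqrt n. \tag{7}$$

*Step 2: the projected fit controls the index.* Let $w=(I-\Pi)\widehat u=(I-\Pi)\widehat Z$. Write $\Pi\widehat u=(g^*+h_0)(z)$, where $h_0$ is a spline with $|h_0|\lesssim D$. The coefficients of $\widehat f-h_0$ differ from $\beta^*$ by at most $C\sqrt dD=o_p(1)$. By S4, condition S6 applies to this spline and $\widehat\alpha$ with probability tending to one. It yields

$$c\|\widehat\Delta\|\le\|w+h_0(z)-h_0(z+v(\widehat\alpha))\|_n\le\|w\|_n+Cd\sqrt s\,D\|\widehat\Delta\|.$$

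By (7), $\|\widehat\Delta\|\lesssim\|w\|_n$ with probability tending to one.

*Step 3: the size of the projected fit.* The spline coefficients of $\Pi Y$ differ from $\beta^*$ by $O_p(d/\sqrt n)=o_p(1)$. Hence $\Pi Y$ is a feasible fit with probability tending to one, and then

$$\|(I-\Pi)Y-w\|_n\le\|Y-\widehat u\|_n\le\|(I-\Pi)Y\|_n.$$

Expanding the squares gives

$$\|w\|_n^2\le2\|b\|_n\|w\|_n+2\big|((I-\Pi)\varepsilon,\widehat Z)_n\big|.$$

Let $\delta_1=(1+d^2/\sqrt n)\sqrt{k/n}+d^{-2}$, and restrict to the event $|\widehat h|\le CK\delta_0$. Suppose that $\delta\ge K'\delta_1$ with $K'$ large, and $\delta/2<\|w\|_n\le\delta$. Then $\|\widehat\Delta\|\lesssim\delta$ and $|((I-\Pi)\varepsilon,\widehat Z)_n|\ge\delta^2/16$. By Lemma 1(ii) and (7), this has probability at most $CK\delta_1/\delta$. Summing over dyadic $\delta$ gives

$$P(\|w\|_n>K'\delta_1)\le CK/K'+C/K+o(1).$$

Therefore $\|w\|_n=O_p(\delta_1)$, and Step 2 completes the proof. ∎

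## Appendix C. Proof of Theorem 2 and Corollary 2

We use the following counting bound, proved in Appendix E.

**Lemma 2.** *For every $\alpha'\in\mathbb R^p$ and every $\ell$,*
$$\sum_{\alpha\in\Theta_\ell}\exp\left(-\frac{n\theta^2\rho^2(\alpha,\alpha')}{32\sigma^2}\right)\le2\binom p\ell\Big(\frac C\theta\Big)^\ell .$$

Choose $\alpha^\circ\in\Theta_s$ with $\|X(\alpha^\circ-\alpha^*)\|_n\le\sigma\sqrt{s/n}\le r_s$. Let $a$ be a candidate with level $s$, vector $\alpha^\circ$ and a cell containing $f^*$. Since $f^*$ is 1-Lipschitz, $\mu$ is within $r_s$ of $K_a$.

*The candidate $a$ is unlikely to lose.* Suppose that $b$ satisfies (4). Put $m=\max(s,\ell_b)$ and $v=(u_b-u_a)/D_{ab}$. The vector $v$ is nonrandom, and $\|v\|_n=1$. By convexity, $(u-u_a,v)_n\le0$ for all $u\in K_a$, so $(\mu-u_a,v)_n\le r_s\le D_{ab}/4$.

If $a$ loses to $b$, then $(Y-u_a,v)_n\ge D_{ab}/2$, and hence $(\varepsilon,v)_n\ge D_{ab}/4$. By E and (4), this has probability at most

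$$\exp\left(-\frac{nD_{ab}^2}{32\sigma^2}\right)\le\exp\left(-\frac{AE_m}2-\frac{n\theta^2\rho^2(\alpha_b,\alpha^\circ)}{32\sigma^2}\right).$$

By Lemma 2 and the bound on the number of cells, the sum over all $b$ of level $\ell$ is at most $\exp\{(C-A/2)E_m\}$. For large $A$ this is at most $e^{-3E_m}\le e^{-2E_s-\ell}$. Summing over $\ell$, we see that $a$ never loses with probability at least $1-e^{-E_s}/2$.

*Part 1.* On this event the selected candidate $b$ has level at most $s$. Every comparison has a loser, so $a$ and $b$ were not compared. Hence there are $f\in\mathcal F_b$ and $g\in\mathcal F_a$ with

$$\|f(X\widetilde\alpha)-g(X\alpha^\circ)\|_n\le4r_s+\theta\rho(\widetilde\alpha,\alpha^\circ).$$

Let $h=f^*-g$. The functions $f^*$ and $g$ share a cell, so either $\operatorname{Lip}(h)\le\theta$ or $\|h\|_\infty\le r_s$. Choose $\omega\in\{-1,1\}$ with $\rho(\widetilde\alpha,\alpha^\circ)=\|X(\omega\widetilde\alpha-\alpha^\circ)\|_n$. In both cases

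$$\|h(\omega X\widetilde\alpha)-h(X\alpha^\circ)\|_n\le2r_s+\theta\rho(\widetilde\alpha,\alpha^\circ).$$

The class $\mathcal F$ is convex and is invariant under negation and reflection. Thus $f+h(\omega\,\cdot)$ belongs to $3\mathcal F$. Adding the last two displays and using $\|f^*(X\alpha^\circ)-\mu\|_n\le r_s$, we obtain

$$\Lambda(\widetilde\alpha)\le7r_s+2\theta\rho(\widetilde\alpha,\alpha^\circ)\le9r_s+2\theta\rho(\widetilde\alpha,\alpha^*).$$

*Part 2.* We have $\log|\mathcal G|\lesssim\tau^{-1/\gamma}=n\tau^2/\sigma^2$. Put $t(\alpha)=r_s+C'\tau+\theta\rho(\alpha,\alpha^*)$ with $C'$ large. By E, Lemma 2 and a union bound, with probability at least $1-e^{-E_s}/2$,

$$|(\varepsilon,f(X\alpha)-\mu)_n|\le t(\alpha)\|f(X\alpha)-\mu\|_n\quad\text{for all }f\in\mathcal G,\ \alpha\in\bigcup_{\ell\le s}\Theta_\ell.$$

Some $f_0\in\mathcal G$ has error $e_0=\|f_0(X\widetilde\alpha)-\mu\|_n\le\tau+\rho(\widetilde\alpha,\alpha^*)$. Let $e_1$ be the corresponding error of $\widetilde f$, and let $t=t(\widetilde\alpha)$. The definition of $\widetilde f$ gives $e_1^2-2te_1\le e_0^2+2te_0$, so $e_1\le e_0+2t$. Since $\widetilde f$ is 1-Lipschitz, its $L_2(Q_n)$ error, with the appropriate sign, is at most $e_1+\rho(\widetilde\alpha,\alpha^*)$.

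The total failure probability is at most $e^{-E_s}\le e^{-k-x}$.

*Part 3.* Write $\rho=\rho(\widetilde\alpha,\alpha^*)$. Part 1 and (5) give $\kappa\rho-\eta\le9r_s+\kappa\rho/2$, which is the claim.

*Corollary 2.* Here $\rho\le\phi\|\widetilde\alpha-\alpha^*\|_\pm$, so the same argument gives $\|\widetilde\alpha-\alpha^*\|_\pm\le(18r_s+2\eta)/\kappa_1$. For $\gamma>1$ we have $E_s\le C(k+x)$, with $C$ depending on $\gamma$ and $\theta$. Under the signal condition, the support of $\widetilde\alpha$ contains that of $\alpha^*$. It has at most $s$ elements, so the two supports coincide. ∎

## Appendix D. Proof of Theorem 3

We give one design for each of the three terms in (3), and use the design corresponding to the largest term. Constants depend only on $\gamma$. Since $R\le1$, we have $k/n\le\kappa_0^2$. Taking $\kappa_0$ small therefore makes $k/n$ small and $n$ large.

Write the rows of $X$ as $(u_i,x_i)$, with $u_i\in[1/8,3/4]$ and $x_i\in[-1,1]^{p-1}$. Let

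$$\Theta=\{\alpha=(1,a):\ |x_i^Ta|\le1/16\text{ for all }i\}.$$

On this set $\rho(\alpha,\alpha')=\|X(\alpha-\alpha')\|_n$. When a list of rows is shorter than required, we repeat its rows as evenly as possible. This changes mean squares by a factor of at most two.

A *block* has a center $t_0$, a width $W$, a spacing $w\le W/(\lceil\gamma\rceil+1)$ and a vector $x$. It contains two kinds of rows:

- reference rows $(u,0)$, with $u\in(t_0+w\mathbb Z)\cap[t_0-2W,t_0+2W]$;
- test rows $(u,x)$, with $u$ ranging over the points of some translate of $w\mathbb Z$ in $[t_0-W,t_0+W]$.

A block has at most $7W/w$ rows, and at least a fixed proportion of them are test rows. The next lemma is proved in Appendix E.

**Lemma 3.** *Suppose that on a block $\mu_i=S(u_i+x_i^Ta^*)+S'$ for some numbers $S$ and $S'$. If $|x^Ta|\le W$ and $f\in3\mathcal F$, then the root mean square of $f(u_i+x_i^Ta)-\mu_i$ over the block is at least*
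$$c|S|\,|x^T(a-a^*)|-Cw^\gamma.$$

Below, $C_0$ is a sufficiently large constant.

*The sparsity term.* Put $\delta=c_0\kappa^{-1}\sqrt{k/n}$ with $c_0$ small. The standard packing bound for sparse vectors (see [14]) gives a set $\mathcal V$ of $(s-1)$-sparse vectors in $\mathbb R^{p-1}$ with the following properties. Each vector has norm $\delta$, distinct vectors are at least $\delta/2$ apart, and $\log|\mathcal V|\asymp k$.

Draw $N=\lceil Ck\rceil$ independent vectors $x^{(1)},\dots,x^{(N)}$ with independent random signs as entries. By Bernstein's inequality and a union bound, with probability at least $3/4$,

$$N^{-1}\sum_j|(a-a')^Tx^{(j)}|^2\asymp\delta^2\quad\text{for all distinct }a,a'\in\mathcal V. \tag{8}$$

For each $a\in\mathcal V$, Hoeffding's inequality gives

$$P\Big(\max_j|a^Tx^{(j)}|>1/16\Big)\le2N\exp\{-1/(512\delta^2)\}\le1/100,$$

because $\delta\le c_0(\log n)^{-1/2}$. By Markov's inequality, some realization satisfies (8) and has $\max_j|a^Tx^{(j)}|\le1/16$ for at least $24/25$ of the vectors in $\mathcal V$. Fix this realization and discard the other vectors.

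Form one block for each $x^{(j)}$, with $t_0=1/4$, $W=1/16$ and $w=N/n$. Take the link $f^*(t)=C_0\kappa t$. Applying Lemma 3 to each block and combining the results by Minkowski's inequality gives

$$\Lambda(\alpha)\ge\kappa\rho(\alpha,\alpha^*)-Ck/n\quad\text{for all }\alpha,\alpha^*\in\Theta.$$

Thus T2 holds at every retained vector. With $N(0,1)$ errors, the Kullback–Leibler divergences between these models are at most $Cn\kappa^2\delta^2=Cc_0^2k$. Their $\rho$-distances are at least $c\delta$. For small $c_0$, Fano's inequality, or the two-point bound if only two vectors are present [18, Chapter 2], gives the lower bound $c\kappa^{-1}\sqrt{k/n}$.

*The identifiability term.* From now on only the first two columns of $X$ are nonzero, and $x$ and $a$ are treated as scalars. Note that $\rho(\alpha,\alpha^*)\le|a-a^*|$.

Fix a smooth function $\chi$ equal to one on $[1/8,3/8]$ and to zero on $[1/2,1]$. Choose $S_0>0$ so that $S_0t\chi(t)$ belongs to $\mathcal F/3$. For $0<S\le S_0$ and small $\delta>0$, put $w=(C_1S\delta)^{1/\gamma}$ and

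$$f_0(t)=St\chi(t),\qquad f_1(t)=f_0(t)-S\delta\chi(t)\sin^2\{\pi(t-1/4)/w\}.$$

For large $C_1$, both functions belong to $2\mathcal F/3$.

The *anchor* is the block with $t_0=1/4$, $W=1/16$, $x=1$ and spacing $w$, whose test rows satisfy $u+\delta\in1/4+w(\mathbb Z+1/2)$. On the anchor, the pairs $(a,f)=(0,f_0)$ and $(\delta,f_1)$ give the same means, $\mu_i=Su_i$. By Lemma 3, any design in which the anchor occupies a fixed proportion of the rows satisfies

$$\Lambda((1,a))\ge cS|a|-CS\delta,\qquad|a|\le1/16. \tag{9}$$

Use the anchor alone, with $S=C_0\kappa$ and $\delta=c_0\eta/\kappa$. It has at most $n$ rows, because $w\ge w^\gamma\gtrsim\eta$ and $n\eta$ exceeds a large constant. For small $c_0$, inequality (9) implies T2 at both $a^*=0$ and $a^*=\delta$. With $N(0,1)$ errors the two models have the same distribution, and their $\rho$-distance is at least $c\delta$. This gives the lower bound $c\eta/\kappa$.

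*The link term.* Let $m$ be a positive integer and $\delta$ a small positive number, both specified below. Put $h=1/(4m)$ and $t_j=1/2+(j-1/2)h$ for $j=1,\dots,m$. Fix a smooth function $\psi$ supported in $(-1/2,1/2)$, with $\psi(t)=t$ for $|t|\le1/4$. Define

$$S_1=c_1h^{\gamma-1},\qquad\psi_j(t)=S_1h\,\psi\{(t-t_j)/h\}.$$

For small $c_1$, the sum $\sum_j\xi_j\psi_j$ belongs to $\mathcal F/3$ for every $\xi\in\{-1,1\}^m$.

Assign $\lceil n/2\rceil$ rows to the anchor with $S=S_0$. By (9), there is a constant $C_2\ge2$ such that $\Lambda((1,a))\ge c|a|$ whenever $|a|\ge C_2\delta$. Assign the other rows to $m$ blocks with centers $t_j$ and

$$x=C_0\kappa/S_1,\qquad W=C_2x\delta,\qquad w=28Wm/n.$$

We will choose $m$ and $\delta$ so that

$$x\le1,\qquad W\le h/8. \tag{10}$$

For $i\in\{0,1\}$, consider the index $\alpha^{(i)}=(1,i\delta)$ and the links $f_i+\sum_j\xi_j\psi_j\in\mathcal F$. Each of these models satisfies T2. For $|a|\ge C_2\delta$, this follows from the anchor when $\kappa_0$ is small. For $|a|\le C_2\delta$, note that on block $j$ the true link is linear with slope $\xi_jS_1$, and that $w\le1/n$. Lemma 3 then gives

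$$\Lambda((1,a))\ge cS_1x|a-i\delta|-C/n\ge\kappa|a-i\delta|-\eta.$$

The mean vector of such a model is

$$\mu_0+\sum_{j=1}^m\xi_jv_j^{(i)},\qquad v_j^{(i)}=\psi_j(X\alpha^{(i)}),$$

where $\mu_0$ depends on neither $i$ nor $\xi$. The vector $v_j^{(i)}$ is supported on block $j$, and its entries are at most $2S_1W$ in absolute value. Consequently,

$$\|v_j^{(i)}\|^2\le Cn\kappa^2\delta^2/m,\qquad W/h\le C\kappa\delta m^\gamma. \tag{11}$$

We also have $\rho(\alpha^{(0)},\alpha^{(1)})\ge c\delta$, because of the anchor.

For the error class E, take

$$m=\big\lfloor c_2\min\{\kappa^{-1/(\gamma-1)},n^{1/(2\gamma+1)}\}\big\rfloor,\qquad\delta=c_0\kappa^{-1}\sqrt{m/n}.$$

The first inequality in (10) holds for small $c_2$ if $\gamma>1$, and for small $\kappa_0$ if $\gamma=1$. The second follows from (11) for small $c_0$, since $m^{\gamma+1/2}\le\sqrt n$. For small $\kappa_0$ we have $m\ge1$, and $n/m$ is large. Also $c_0n^{-1/2}\le\delta\le c_0R$. Hence all the blocks have admissible spacings and fit into the rows assigned to them. Finally, (11) gives $\|v_j^{(i)}\|\le1$.

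Under hypothesis $i$, draw $\xi$ uniformly, and let $\varepsilon=\sum_j\xi_j'v_j^{(1-i)}$ with independent random signs $\xi_j'$. The vectors in this sum are orthogonal and have norms at most one, so E holds. The distribution of $Y$ is the same under the two hypotheses. Every estimator therefore has error at least $c\delta$ with probability at least $1/2$ in one of the models.

For Gaussian errors, we use the random sign argument from nonparametric testing [8]. Take

$$m=\big\lfloor c_2\min\{\kappa^{-1/(\gamma-1)},n^{2/(4\gamma+1)}\}\big\rfloor,\qquad\delta=c_0\kappa^{-1}m^{1/4}n^{-1/2}.$$

The same checks apply, because $m^{\gamma+1/4}\le\sqrt n$ and $\delta\le c_0R$. Now $\|v_j^{(i)}\|^2\le Cc_0^2m^{-1/2}$. The chi-squared divergence of either mixture over $\xi$ from $N(\mu_0,I)$ equals

$$\prod_j\cosh\big(\|v_j^{(i)}\|^2\big)-1\le\exp(Cc_0^4)-1.$$

For small $c_0$, the two mixtures are within total variation distance $1/2$ of each other. This gives the lower bound $c\delta$ and completes the proof. ∎

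## Appendix E. Proof of Lemmas 1–3

**Lemma 1.** On each knot interval, a spline $h$ is bounded by the largest of four consecutive coefficients in absolute value. Its derivative is bounded by $Cd$ times the same quantity [16]. Together with S2, this gives $\|h(z)\|_n\lesssim|h|$ and $\operatorname{Lip}(h)\lesssim d^{3/2}|h|$. The reverse bound $\|h(z)\|_n\gtrsim|h|$ follows from S4, S6 at $\alpha=\alpha^*$, and homogeneity.

Let $G(t)$ be the maximum of the absolute value of $h'$ on the knot interval containing $t$, with $G=0$ outside $J$. By S2, $\int G^2(t+u)\,dQ_n(t)\lesssim d^2|h|^2$ for every $u$. With $V=\|v\|_\infty$, the Cauchy–Schwarz inequality gives

$$\{h(z_i+v_i)-h(z_i)\}^2\le2V\int_{-V}^VG^2(z_i+u)\,du.$$

Averaging over $i$ proves the last inequality in (i).

By S1 and [16], there is a spline $g$ with $\sup_J|g-f^*|\lesssim d^{-2}$ and $\operatorname{Lip}(g)\lesssim1$. Hence $\|b\|_n\lesssim d^{-2}$ and $|g^*-g|\lesssim d^{-2}$. It follows that $\operatorname{Lip}(g^*)\lesssim1$.

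For (ii), the preceding bounds and (6) show that, on the set in question,

$$\|Z(\alpha_1,h_1)-Z(\alpha_2,h_2)\|_n\lesssim(1+d^{3/2}\delta')\|v(\alpha_1)-v(\alpha_2)\|_n+d\sqrt s\,\delta\,|h_1-h_2|.$$

Both choices of $\xi$ satisfy E, and $Z(\alpha^*,0)=0$. We use Talagrand's comparison inequality [21, Section 8.6]. It states that if the $\psi_2$ increments of a centered process are bounded by the $L_2$ increments of a centered Gaussian process, then its expected supremum is at most a universal multiple of the Gaussian one. With $\zeta\sim N(0,I_n)$, the expectation in (ii) is therefore at most a multiple of

$$(1+d^{3/2}\delta')\,E\sup_\alpha|(\zeta,v(\alpha))_n|+d\sqrt s\,\delta\,\delta'\sqrt{d/n}. \tag{12}$$

The first two terms of $v(\alpha)$ in (6) contribute $O(\delta\sqrt{s/n})$ to the expected supremum. For the third, let $U_j$ be the entries of $X^T\zeta/n$. They are Gaussian with variances $O(1/n)$. For any $\lambda>0$,

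$$|(\zeta,X\Delta)_n|\le\lambda\|\Delta\|_1+\|\Delta\|\Big\{\sum_j(|U_j|-\lambda)_+^2\Big\}^{1/2}.$$

With $\lambda=C\sqrt{\log(ep/s)/n}$, the sum has expectation $O(s/n)$. Thus $E\sup_\alpha|(\zeta,v(\alpha))_n|\lesssim\delta\sqrt{k/n}$. Substituting this in (12) and using $s\le k$ proves (ii). ∎

**Lemma 2.** Fix a support of size $\ell$ and a sign, and put $\epsilon=\sigma\sqrt{\ell/n}$. The images of the corresponding net points are $\epsilon$-separated in a space of dimension at most $\ell$. By comparison of volumes, at most $(1+2j/\theta)^\ell$ of them lie within $j\epsilon/\theta$ of $\pm X\alpha'$. Their contribution to the sum is at most

$$\sum_{j\ge1}(3j/\theta)^\ell e^{-\ell(j-1)^2/32}\le\theta^{-\ell}\Big(\sum_{j\ge1}3je^{-(j-1)^2/32}\Big)^\ell.$$

Summing over supports and signs proves the lemma. ∎

**Lemma 3.** Put $e(t)=f(t)-St-S'$. The residual at a reference row is $e(u)$. At a test row it is $e(t)+Sx^T(a-a^*)$, where $t=u+x^Ta\in[t_0-2W,t_0+2W]$.

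Within distance $Cw$ of $t$, the function $e$ differs by $O(w^\gamma)$ from a polynomial of degree at most $\lceil\gamma\rceil$. Lagrange interpolation at the $\lceil\gamma\rceil+1$ reference points $u_l$ nearest to $t$ reproduces this polynomial and has bounded weights. Hence

$$|e(t)|\le C\sum_l|e(u_l)|+Cw^\gamma.$$

It follows that $|S|\,|x^T(a-a^*)|$ is at most the absolute residual at the test row, plus $C\sum_l|e(u_l)|+Cw^\gamma$. Each reference point is used for a bounded number of test rows. Taking root mean squares over the test rows proves the lemma. ∎

## Appendix F. Proof of Proposition 1

Bernstein's inequality on a $1/2$-net of the $2s$-sparse unit vectors shows that $\|X\Delta\|_n\le C\|\Delta\|$ for all $2s$-sparse $\Delta$, with probability at least $1-e^{-k-x}$.

For the lower bound on $\Lambda$ we use differences of neighboring observations, as in variance estimation [15]. Fix an $s$-sparse $\alpha\in\Theta$. Put $Z_i=X_i^T\alpha$, $v(Z_i)=\operatorname{Var}(\mu_i\mid Z_i)$ and $V=Ev(Z_1)$. Order the first $2\lfloor n/2\rfloor$ observations by $Z_i$, breaking ties by label, and split them into consecutive pairs. Let $T$ be the sum of $(\mu_i-\mu_j)^2$ over these pairs.

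Every $f\in3\mathcal F$ is 3-Lipschitz, and the squared gaps $(Z_i-Z_j)^2$ sum to at most 4. Writing $\mu_i-\mu_j$ as the sum of two residuals and an increment of $f$, we obtain

$$T\le3n\Lambda^2(\alpha)+108. \tag{13}$$

Conditionally on the $Z_i$, the terms of $T$ are independent and lie in $[0,4]$. Their means are at least $v(Z_i)+v(Z_j)$. Applying the inequality $e^{-t}\le1-t/2$ on $[0,1]$ twice gives

$$Ee^{-T/4}\le E\exp\Big\{-\sum_{i\le2\lfloor n/2\rfloor}v(Z_i)/8\Big\}\le e^{-nV/32}.$$

Therefore $P(T\le nV/16-4y)\le e^{-y-nV/64}$ for every $y>0$.

On each support of size $s$, choose a maximal $\sqrt{s/n}$-separated subset of $\Theta$ in the Euclidean norm. The counting argument of Lemma 2 bounds the sum of $e^{-nV/64}$ over this net by $2\binom ps(C/\kappa_2)^s$. Take $y=C(k+x)$ and use (13). With probability at least $1-e^{-k-x}$, every point of the net satisfies

$$\Lambda^2(\alpha)\ge\kappa_2^2\|\alpha-\alpha^*\|_\pm^2/48-C(k+x)/n.$$

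Finally, $|\Lambda(\alpha)-\Lambda(\alpha')|\le3\|X(\alpha-\alpha')\|_n$. Together with the first paragraph, this extends the required bound from the net to all $s$-sparse elements of $\Theta$. ∎
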